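# A Short Proof of Consistency for a High Dimensional Counting Process Estimated Without Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Mucciante and Sancetta (2022), an $\ell_1$ error bound for nonnegative least squares estimation of a linear intensity. The setting is theirs: covariates in $[0,1]$, nonnegative true coefficients, a compatibility condition and a positive eigenvalue condition. The key step moves one coordinate of the estimation error, by the size of the prediction error, into the cone where compatibility holds. This replaces both the oracle estimator and the separate analysis of errors outside the cone. An exponential martingale and Jensen's inequality control the noise. The same lines prove their prediction bound. Both bounds are obtained in a sharper form, in which the mean intensity replaces its upper bound and no growth condition on the number of covariates is needed.

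**Key Words:** Compatibility condition, counting process, high dimensional model, nonnegative least squares.

**JEL Codes:** C13, C14

## 1 Introduction

A sign constraint can take the place of a penalty when a sparse model has many parameters. Mucciante and Sancetta (2022), henceforth MS, established this for the intensity of a counting process and applied it to trade arrivals. The purpose of this paper is to prove their consistency theorem by a simpler argument.

Let $N$ be a counting process with unit jumps and $N(0)=0$, adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Let $X$ be a predictable process with values in $[0,1]^K$. The intensity of $N$ is

$$\lambda^*(t)=X(t)'b^*,\qquad b^*\in[0,\infty)^K, \tag{1}$$

meaning that $M(t):=N(t)-\int_0^t\lambda^*(r)\,dr$ is a martingale. One path of $(N,X)$ is observed on $[0,T]$, and $b^*$ is unknown. The main result of MS is their Theorem 1, which bounds the $\ell_1$ error of the constrained least squares estimator as $T\to\infty$. Their Theorem 2 is the companion bound for prediction. Both are restated in full in Corollary 1 below. Their central limit theorem concerns a second stage estimator and is not treated here.

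### 1.1 Remarks on the Model Restrictions

No restriction is added to those of MS. In particular, $X$ need not be stationary and may depend on the past of $N$. For each $T$, (1) implies that $\lambda^*\le\|b^*\|_1$, but no upper bound on the intensity enters the rates obtained below.

### 1.2 Contributions and Relation to Other Work

The proof in MS is modelled on Meinshausen (2013) and has three parts. First, it introduces an oracle estimator that knows the support of $b^*$, and controls it through ordinary least squares and a projection argument. Second, it bounds the distance between the estimator and the oracle, with separate arguments for a difference inside and outside a cone. Third, it controls the noise by a Bernstein inequality for martingales followed by a maximal inequality.

Here the first part is not needed. The second is replaced by two uses of the triangle inequality (Lemma 1), and the third by a direct calculation (Lemma 2). The only result quoted from the theory of point processes is that predictable integrals with respect to $M$ are local martingales.

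The oracle is already avoided by Slawski and Hein (2013, Lemma 1 and Theorem 2) in linear regression, and by Koike and Tanoue (2017, Theorem 3.1) for convex losses. I follow them in comparing the estimator directly with the true parameter. Their proofs still distinguish errors inside and outside a cone. With covariates of unit norm and in the notation of Section 2.2, their cone has parameter $3/\nu$, which makes it wider than the cone with parameter $3/\sqrt\nu$ in MS. Kueng and Jung (2018, Theorem 4) prove a deterministic inequality of the same type as Lemma 1, by reweighting the design under a robust null space property. The contribution of this paper is the one coordinate shift that proves Lemma 1 without any distinction of cases. I am not aware of an earlier use of it in this problem.

The ingredients of Lemma 2 are known. The exponential martingale is classical (Brémaud, 1981), and it underlies the inequalities used for the Lasso by Gaïffas and Guilloux (2012) and Hansen et al. (2015). Keeping a random variance term in the exponent is the usual device for self-normalized processes (de la Peña et al., 2004). The Jensen step is the textbook way to bound a maximum (Rigollet and Hütter, 2023, Section 1.4). The resulting bound is a counting process analogue of Nemirovski's inequality (Dümbgen et al., 2010).

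Section 2 states the assumptions and results, and Section 3 concludes. Complete proofs are in Section A.1.

## 2 Assumptions and Results

### 2.1 The Estimation Problem

The estimator $\hat b$ is any minimizer over $b\ge0$ of

$$Q(b):=-2\int_0^T X(t)'b\,dN(t)+\int_0^T\left(X(t)'b\right)^2dt. \tag{2}$$

Inequalities between vectors hold entry by entry. The proofs use only that $\hat b\ge0$ and $Q(\hat b)\le Q(b^*)$, so uniqueness plays no role.

### 2.2 Assumptions

Put $S:=\{i:b_i^*>0\}$ and $s:=|S|$. For $v\in\mathbb R^K$ and an index set $U$, let $v_U\in\mathbb R^K$ agree with $v$ on $U$ and vanish elsewhere. Define

$$\hat\Sigma:=\frac1T\int_0^TX(t)X(t)'\,dt,\qquad \|v\|_X:=\left(v'\hat\Sigma v\right)^{1/2},\qquad \mu_T:=\frac1T\int_0^T\mathbb E\lambda^*(t)\,dt.$$

Then $\|\cdot\|_X$ is a seminorm, and $\|v\|_X\le\|v\|_1$ because $|X(t)'v|\le\|v\|_1$. For $L>0$, define the cone

$$\mathcal R(L,S):=\left\{v:\|v_{S^c}\|_1\le L\|v_S\|_1\right\}.$$

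The dimension $K\ge2$, the parameter $b^*$, and the positive constants $\phi$ and $\nu$ below may all depend on $T$.

**Assumption 1** *(Model Assumption) The process $N$ has intensity (1), with $X$ predictable and $[0,1]^K$-valued, and $b^*\ge0$.*

**Assumption 2** *(Compatibility Condition) With probability tending to one, $\phi\|v\|_1^2\le s\|v\|_X^2$ for all $v\in\mathcal R(1/\sqrt\nu,S)$.*

**Assumption 3** *(Positive Eigenvalue Condition) With probability tending to one, $\nu\|v\|_1^2\le\|v\|_X^2$ for all $v\ge0$.*

Let $A_T$ be the event on which the inequalities in Assumptions 2 and 3 both hold, so that $\Pr(A_T)\to1$.

### 2.3 Remarks on the Assumptions

**Assumption 1.** MS also fix a constant $\bar\lambda$, possibly growing with $T$, such that $\lambda^*\le\bar\lambda$. They remark that logarithmic dependence on $K$ would be lost under a moment condition. Lemma 2 shows that the first moment $\mu_T$ is enough.

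**Assumption 2.** MS require the same inequality, with the full norm $\|v\|_1$ on the left, on the larger cone $\mathcal R(3/\sqrt\nu,S)$. Their condition therefore implies Assumption 2. They further require that the eigenvalues of the $S\times S$ submatrix of $\hat\Sigma$ exceed some $\phi_{\min}>0$, with probability tending to one. This Eigenvalues Condition is not used here.

**Assumption 3.** This condition is identical to the one in MS. It ensures that a minimizer of (2) exists on $A_T$, since there $Q(b)\ge T\nu\|b\|_1^2-2N(T)\|b\|_1$ for $b\ge0$.

### 2.4 Asymptotic Results

The first result concerns the coefficients.

**Theorem 1** *If Assumptions 1–3 hold, then*

$$\|\hat b-b^*\|_1=O_P\left(\frac s\phi\sqrt{\frac{\mu_T\log K}{T}}\right).$$

The second concerns the fitted intensity.

**Theorem 2** *If Assumptions 1–3 hold, then*

$$\frac1T\int_0^T\left(X(t)'\hat b-X(t)'b^*\right)^2dt=O_P\left(\frac{s\,\mu_T\log K}{\phi\,T}\right).$$

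Finite sample versions with explicit constants are given in (A.2). The statements of MS follow at once.

**Corollary 1** *(Theorems 1 and 2 of MS) Suppose that Assumptions 1 and 3 hold, that Assumption 2 holds on $\mathcal R(3/\sqrt\nu,S)$, and that the Eigenvalues Condition holds. Suppose also that $\lambda^*\le\bar\lambda$ and $\log K=O(T\bar\lambda)$. With $c(s):=\max\{s^2/\phi^2,1/\nu\}$,*

$$\|\hat b-b^*\|_1=O_P\left(\sqrt{\frac{c(s)\left(s^2\mu_T\phi_{\min}^{-2}+\bar\lambda\log K\right)}{T}}\right)$$

*and*

$$\frac1T\int_0^T\left(X(t)'\hat b-X(t)'b^*\right)^2dt=O_P\left(\frac{c^{1/2}(s)\left(s^2\mu_T\phi_{\min}^{-2}+\bar\lambda\log K\right)}{T}\right).$$

The term $s^2\mu_T\phi_{\min}^{-2}$ is the cost of passing through the oracle. When $\phi$, $\nu$, $\phi_{\min}$ and $\bar\lambda$ are fixed, Corollary 1 gives $\ell_1$ consistency if $s^4+s^2\log K=o(T)$, while Theorem 1 needs only $s^2\log K=o(T)$. For prediction, the requirement $s^3+s\log K=o(T)$ becomes $s\log K=o(T)$.

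The dependence on $\nu$ deserves a comment. Case I in the proof of Proposition 2 of MS ends with $1/\nu^2$ under the square root, whereas $c(s)$ contains $1/\nu$. When $\nu\to0$, that route needs a further argument to reach the stated bound. The proof below has no such case and gives the bound as stated. The constant $\nu$ affects the rates in Theorems 1 and 2 only through the cone on which $\phi$ is defined.

## 3 Conclusion

Under the positive eigenvalue condition, every possible estimation error can be moved into the compatibility cone by changing one coordinate. The move does not decrease its $\ell_1$ norm and at most doubles its prediction norm. Together with a first moment bound on the noise, this proves the estimation and prediction bounds of MS, with sharper rates and under weaker assumptions.

## Supplementary Material

## A.1 Proofs

Throughout, $Z:=\int_0^TX(t)\,dM(t)\in\mathbb R^K$, and $e_j$ is the $j$th unit vector.

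### A.1.1 Preliminary Results

The first lemma extends the compatibility inequality to every vector that is nonnegative outside $S$.

**Lemma 1** *Suppose that $s\ge1$. On $A_T$, every $\delta\in\mathbb R^K$ with $\delta_{S^c}\ge0$ satisfies*

$$\phi\|\delta\|_1^2\le4s\|\delta\|_X^2.$$

**Proof.** Put $r:=\|\delta\|_X$ and fix $j\in S$. Move the $j$th entry of $\delta$ away from zero by $r$: let $u:=\delta+re_j$ if $\delta_j\ge0$, and $u:=\delta-re_j$ otherwise. Then

$$u_{S^c}=\delta_{S^c},\qquad \|u_S\|_1=\|\delta_S\|_1+r,\qquad \|u\|_X\le r+r\|e_j\|_X\le2r.$$

The Positive Eigenvalue Condition applies to $\delta_{S^c}=\delta-\delta_S$ and gives

$$\sqrt\nu\,\|u_{S^c}\|_1\le\|\delta-\delta_S\|_X\le r+\|\delta_S\|_1=\|u_S\|_1.$$

Hence $u\in\mathcal R(1/\sqrt\nu,S)$. By the Compatibility Condition,

$$\phi\|\delta\|_1^2\le\phi\|u\|_1^2\le s\|u\|_X^2\le4sr^2.\qquad\blacksquare$$

The second lemma bounds the noise. It uses the following basic property of an intensity (Brémaud, 1981, Chapter II, Theorem T8). If $H$ is predictable and $\int_0^T|H|\lambda^*dt<\infty$ almost surely, then $\int_0^tH\,dM$ is a local martingale on $[0,T]$.

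**Lemma 2** *Under Assumption 1, $\mathbb E\|Z\|_\infty\le2\sqrt{T\mu_T\log(2K)}$.*

**Proof.** Put $\Lambda:=\int_0^T\lambda^*dt$, $m:=T\mu_T$ and $\ell:=\log(2K)$, so that $\mathbb EN(T)=\mathbb E\Lambda=m$. Since $\|Z\|_\infty\le N(T)+\Lambda$, we have $\mathbb E\|Z\|_\infty\le2m$, which is enough if $m\le\ell$. We may therefore suppose that $m>\ell$, and set $\theta:=\sqrt{\ell/m}<1$.

For each of the $2K$ processes $h=\pm\theta X_i$, define

$$Y(t):=\exp\left\{\int_0^th\,dN-\int_0^t\left(e^h-1\right)\lambda^*\,dr\right\}.$$

At a jump of $N$, $Y$ is multiplied by $e^h$, and between jumps $dY=-Y(e^h-1)\lambda^*dt$. Thus $dY(t)=Y(t-)(e^{h(t)}-1)\,dM(t)$. The integrand is predictable and has bounded paths on $[0,T]$. So $Y$ is a positive local martingale starting at one, and $\mathbb EY(T)\le1$ by Fatou's lemma.

For $|x|\le1$, $e^x-1\le x+x^2$. Hence $e^h-1\le h+\theta^2$, and $Y(T)\ge\exp\{\pm\theta Z_i-\theta^2\Lambda\}$. Summing over the $2K$ choices of $h$,

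$$\mathbb E\exp\left\{\theta\|Z\|_\infty-\theta^2\Lambda\right\}\le2K.$$

By Jensen's inequality, $\theta\,\mathbb E\|Z\|_\infty\le\ell+\theta^2m=2\ell$. Dividing by $\theta$ gives $\mathbb E\|Z\|_\infty\le2\sqrt{m\ell}$. $\blacksquare$

### A.1.2 Proof of Theorems 1 and 2

If $s=0$, then $N(T)=0$ almost surely and $Q(b)=T\|b\|_X^2$, so $\hat b=0=b^*$ on $A_T$. Suppose then that $s\ge1$.

Put $\delta:=\hat b-b^*$. Then $\delta_{S^c}=\hat b_{S^c}\ge0$, and $\|\delta\|_X^2$ is the left hand side in Theorem 2. Substituting $dN=X'b^*dt+dM$ in (2) gives

$$0\ge Q(\hat b)-Q(b^*)=T\|\delta\|_X^2-2Z'\delta.$$

Combining this with Lemma 1, on $A_T$,

$$\frac{\phi}{4s}\|\delta\|_1^2\le\|\delta\|_X^2\le\frac2T\|Z\|_\infty\|\delta\|_1. \tag{A.1}$$

The outer terms of (A.1) give $\|\delta\|_1\le8s\|Z\|_\infty/(\phi T)$. The second inequality then gives $\|\delta\|_X^2\le16s\|Z\|_\infty^2/(\phi T^2)$.

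Fix $\epsilon\in(0,1)$. By Lemma 2 and Markov's inequality, $\|Z\|_\infty\le(2/\epsilon)\sqrt{T\mu_T\log(2K)}$ with probability at least $1-\epsilon$. Hence, with probability at least $\Pr(A_T)-\epsilon$,

$$\|\delta\|_1\le\frac{16s}{\epsilon\phi}\sqrt{\frac{\mu_T\log(2K)}{T}}\qquad\text{and}\qquad\|\delta\|_X^2\le\frac{64s\,\mu_T\log(2K)}{\epsilon^2\phi\,T}. \tag{A.2}$$

Both theorems follow, because $\Pr(A_T)\to1$ and $\log(2K)\le2\log K$. $\blacksquare$

### A.1.3 Proof of Corollary 1

Since $\mathcal R(1/\sqrt\nu,S)\subseteq\mathcal R(3/\sqrt\nu,S)$, Assumptions 1–3 hold. Apply Theorems 1 and 2, and use

$$\frac s\phi\le c^{1/2}(s),\qquad \mu_T\log K\le s^2\mu_T\phi_{\min}^{-2}+\bar\lambda\log K.\qquad\blacksquare$$
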